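# THE VALUE OF KNOWING THE NUISANCE PARAMETER IN MOMENT RESTRICTION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian empirical likelihood (BEL) has been justified by its first-order equivalence to an oracle that knows the nuisance parameter, and hence a least favorable model. This study asks how many observations that knowledge is worth. We consider smooth and bounded moment functions, strong identification, and local minimax risk under information-weighted quadratic loss. When the nuisance parameter is unknown, the BEL posterior mean with a smooth prior is minimax up to a bounded number of observations. Knowing the nuisance parameter saves $c\sqrt n$ observations, with an explicit constant $c\ge0$ that is exact as the neighborhood shrinks. We also find the smallest constant over all smooth least favorable submodels of a given dimension. For submodels with the dimension of the parameter, it is zero when the parameter is scalar but positive in standard examples with a vector parameter. More generally, a smooth submodel whose order of contact with the efficient scores is a finite $\nu\ge1$ is worth an order of $n^{1/(\nu+1)}$ observations. In a simple two-step model, every smooth $d$-dimensional submodel is worth at least an order of $n^{1/d}$ observations, and this order is attained.

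Keywords: Bayesian empirical likelihood; Deficiency; Least favorable model; Second-order minimax risk

## 1 Introduction

A moment restriction model $\mathbb E_Q[m_\theta(X)]=0$ leaves the distribution $Q$ unspecified apart from a few equations. Since Stein (1956), the difficulty of such a model has been explained by a least favorable parametric submodel: a statistician who is told that the data come from this submodel does asymptotically no better than one who is not. Owen (2001) proposed to justify the Bayesian empirical likelihood (BEL) by the resemblance of the empirical likelihood (EL) to the likelihood of that submodel.

Sueishi (2024) made the comparison concrete. He indexed the model by $\theta$ and a nuisance parameter $\eta$, letting $P_{\theta,\eta}$ be a Kullback–Leibler projection of $\eta$ onto the restrictions. He showed that knowing the true $\eta_0$ leaves the efficiency bound unchanged, and that the BEL posterior has the same limit as the posterior of the oracle model $\theta\mapsto P_{\theta,\eta_0}$. Thus, the oracle's knowledge is worth $o(n)$ observations. It could be worth three observations or $n^{0.9}$.

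This study determines the number, which is a deficiency in the sense of Hodges and Lehmann (1970). We assume that $m_\theta$ is smooth and bounded and that $\theta\in\mathbb R^p$ is strongly identified. Procedures are compared by their maximum risk near the true distribution, under quadratic loss weighted by the efficient information. The loss is scaled so that the first-order bound is $p$. There are three findings.

First, the minimax risk of the moment restriction model is $p+O(1/n)$, and the BEL posterior mean attains this accuracy. The minimax risk of the oracle is approximately $p-2\|B\|_*/\sqrt n$, where $\|B\|_*$ is the nuclear norm of an explicit array of functions. For a mean, knowing $\eta_0$ is worth $2(\text{kurtosis}-\text{skewness}^2-1)^{1/2}\sqrt n$ observations to leading order.

Second, the gap cannot always be blamed on the choice of projection. We compute the smallest value of $\|B\|_*$ over all smooth least favorable submodels of each dimension. When $p\ge2$, it is positive for $p$-dimensional submodels unless certain commutators vanish. They are nonzero in examples of heteroskedastic regression and of homoskedastic instrumental variable regression.

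Third, we find the rate for every smooth submodel with a finite order of contact $\nu\ge1$. Its value is of order $n^{1/(\nu+1)}$. We exhibit a two-parameter model in which every smooth finite-dimensional submodel is easier than the full model by a positive power of $n$ observations.

The closest earlier work is the second-order minimax theory of Levit (1980). Landsman and Levit (1990) studied a scalar parameter of interest in a parametric model with a nuisance parameter, and showed that the second-order theory is governed by the least favorable vector field. Our lower bounds use the van Trees inequality of Gill and Levit (1995). Its connection with Schrödinger ground states, including the harmonic oscillator, is developed by Tsang (2020). Takatsu and Kuchibhotla (2024) give nonasymptotic extensions that recover the first-order semiparametric bound. Golubev and Härdle (2000) and Dalalyan et al. (2006) found large second-order costs of an unknown nuisance function, which arise from nonparametric smoothing. No smoothing is needed here, and the gap comes from a gain by the oracle. Newey and Smith (2004) established the higher-order efficiency of bias-corrected EL among bias-corrected estimators, whereas our bounds cover all estimators.

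It is also known that an integrability condition obstructs orthogonal parametrizations for vector parameters (Amari 1985; Cox and Reid 1987). Our results give the cost of such an obstruction in observations. The constants and exponents have counterparts for magnetic Schrödinger operators (Avron et al. 1978; Helffer and Mohamed 1996), and one proof borrows the nilpotent lifting of Rothschild and Stein (1976). To our knowledge, the minimax gap between a moment restriction model and its least favorable submodels has not been computed before.

Section 2 defines the model and the risk, and Section 3 explains the mechanism informally. Section 4 treats the BEL, Section 5 the oracle, and Section 6 the choice among submodels. Section 7 concludes. All proofs are in the Appendix.

## 2 Model

We observe a random sample $X_1,\dots,X_n$ on $(\mathcal X,\mathcal A)$ with empirical distribution $\mathbb P_n$. Write $Qf=\int f\,dQ$ and $\|f\|_Q^2=Q|f|^2$, and let $\|\cdot\|=\|\cdot\|_P$. The moment function $m_\theta$ takes values in $\mathbb R^l$ with $l\ge p$. Let $\mathcal Q$ be the set of all probability measures $Q$ such that $Qm_\theta=0$ for some $\theta\in\Theta\subset\mathbb R^p$. We fix $P\in\mathcal Q$ and maintain the following conditions throughout.

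**Assumption 2.1**

*(i) $\Theta$ is compact, and $Pm_\theta=0$ has a unique solution $\theta_0$, which is interior.*

*(ii) $m_\theta(x)$ is measurable in $x$ and infinitely differentiable in $\theta$ on an open set containing $\Theta$. The function and each of its derivatives are bounded in $(\theta,x)$.*

*(iii) $\Omega=P[m_{\theta_0}m_{\theta_0}']$ is nonsingular and $G=P[\nabla m_{\theta_0}]$ has rank $p$.*

Let $\mathcal M_\delta$ consist of the $Q\in\mathcal Q$ within total variation distance $\delta$ of $P$. Then $Qm_\theta$ and $Q\nabla m_\theta$ are uniformly within $O(\delta)$ of their values under $P$. For small $\delta$, each such $Q$ therefore has a unique parameter value $\theta(Q)$. Define $\Omega_Q$ and $G_Q$ at $(Q,\theta(Q))$, and let
$$I_Q=G_Q'\Omega_Q^{-1}G_Q,\qquad s_Q=-I_Q^{-1/2}G_Q'\Omega_Q^{-1}m_{\theta(Q)}.$$
These are the efficient information (Chamberlain 1987) and the standardized efficient score. For an estimator $T$ and a set $\mathcal S\subset\mathcal M_\delta$, define
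$$R_n(T,Q)=n\,\mathbb E_Q\big[(T-\theta(Q))'I_Q(T-\theta(Q))\big],\qquad R_n(\mathcal S)=\inf_T\sup_{Q\in\mathcal S}R_n(T,Q).$$
The estimator may depend on $\mathcal S$ and $P$. The risk is invariant to linear changes of $\theta$, so we normalize $I_P$ to be the identity.

Let $\mathbb B$ be the space of bounded measurable functions with the supremum norm.

**Definition 2.1**

*A smooth submodel of dimension $d$ is a family $Q_\tau\in\mathcal Q$, indexed by $\tau$ near $0\in\mathbb R^d$, such that $Q_0=P$, the map $\tau\mapsto\log q_\tau=\log(dQ_\tau/dP)\in\mathbb B$ is infinitely differentiable, and the Fisher information is nonsingular. We write $\mathcal S_\delta=\{Q_\tau:|\tau|\le\delta\}$.*

The oracle model of Sueishi (2024) has $\eta_0=P$ and is given by
$$\frac{dP_{\theta,\eta_0}}{dP}=\frac1{1+\lambda(\theta)'m_\theta},\qquad P\Big[\frac{m_\theta}{1+\lambda(\theta)'m_\theta}\Big]=0. \tag{2.1}$$
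By the implicit function theorem, it is a smooth submodel with $\tau=\theta-\theta_0$.

For any smooth family in $\mathcal M_\delta$, the map $\theta(\tau)=\theta(Q_\tau)$ is smooth. Differentiating $Q_\tau m_{\theta(\tau)}=0$ along a vector field $Y$ gives
$$Q_\tau[m_{\theta(\tau)}\,Y\log q_\tau]=-G_\tau\,Y\theta,\qquad I_\tau^{1/2}\,Y\theta=Q_\tau[s_\tau\,Y\log q_\tau], \tag{2.2}$$
where the subscript $\tau$ abbreviates $Q_\tau$.

We next measure how far a submodel is from containing the efficient scores. Let $u_\tau=\nabla_\tau\log q_\tau$ and $J_\tau=Q_\tau[u_\tau u_\tau']$. For $j=1,\dots,p$, define
$$v_j=J_\tau^{-1}Q_\tau[u_\tau s_{j,\tau}],\qquad D_j=v_j'\nabla_\tau,\qquad \bar s_j=D_j\log q_\tau,\qquad r_j=s_j-\bar s_j.$$
Thus, $\bar s_j$ is the projection of $s_j$ onto the scores of the submodel, and $r_j$ is the residual. Put $V(\tau)=\|r_\tau\|_{Q_\tau}^2$. The submodel is *least favorable* if $r=0$ at $\tau=0$. Its *order of contact* $\nu$ is the smallest $k\ge0$ such that some $D_{i_1}\cdots D_{i_k}r_j$ is nonzero in $L_2(P)$ at $\tau=0$. If there is no such $k$, then $\nu=\infty$.

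## 3 Overview

This section is informal. Let $p=d=1$, and let $t$ denote the distance from $\theta_0$. A least favorable model need only contain the efficient score at $t=0$. Nearby, $r\approx Bt$ for some function $B$, and the maximum likelihood estimator has risk about $1-\|B\|^2t^2$. The oracle has surplus information everywhere except at the center.

This surplus can be traded for a gain at the center. Shrinking the estimator toward $\theta_0$ by the fraction $\|B\|/\sqrt n$ adds a scaled squared bias of $\|B\|^2t^2$, which the surplus absorbs. It also lowers the scaled variance by $2\|B\|/\sqrt n$. The resulting risk is about $1-2\|B\|/\sqrt n$ throughout the neighborhood. A prior of width $n^{-1/4}$ shows that nothing better is possible. This width exceeds the $n^{-1/2}$ scale of the convolution and Bernstein–von Mises theorems, which do not detect the effect.

When $p=1$, one can remove $B$ by bending the submodel. When $p=2$, this may be impossible. Moving around a small square in the two efficient directions brings $\theta$ back to its starting value, but it need not bring the distribution back. A surface indexed by $\theta$ then cannot follow both directions.

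## 4 Bayesian Empirical Likelihood

Let $\Lambda_n(\theta)=\sup_\lambda\mathbb P_n\log(1+\lambda'm_\theta)\in[0,\infty]$, where $\lambda$ ranges over the vectors for which the logarithms are defined. The BEL posterior has density proportional to $\pi(\theta)e^{-n\Lambda_n(\theta)}$ on $\Theta$. Let $\bar\theta_n$ be its mean, or a fixed point of $\Theta$ if the normalizing constant vanishes.

**Theorem 4.1**

*Suppose that the prior density $\pi$ is bounded, and is positive and infinitely differentiable near $\theta_0$. There are $\delta_0>0$ and $C<\infty$ such that, for all $0<\delta\le\delta_0$ and all $n$,*
$$R_n(\mathcal M_\delta)\ge p-\frac{C}{n\delta^2},\qquad \sup_{Q\in\mathcal M_\delta}|R_n(\bar\theta_n,Q)-p|\le\frac Cn.$$

For fixed $\delta$, the BEL is therefore within a bounded number of observations of every competitor. The proof of the lower bound uses a sequence of parametric families whose dimension tends to infinity. Proposition 6.1 below shows that a single smooth submodel cannot always replace them.

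The theorem lets us convert risks into sample sizes. Define the *value* of a submodel by
$$N_n(\mathcal S_\delta)=n\Big(\frac p{R_n(\mathcal S_\delta)}-1\Big).$$
To match the maximum expected loss of an oracle that knows the submodel and has $n$ observations, the BEL needs $n+N_n(\mathcal S_\delta)+O(1)$ observations. So does the minimax estimator for a fixed neighborhood in $\mathcal Q$.

## 5 Known Nuisance Parameter

For a least favorable smooth submodel, let $B_{jk}=D_kr_j|_{\tau=0}$. We regard any $p\times p$ array $B$ of elements of $L_2(P)$ as the operator $t\mapsto(\sum_kB_{jk}t_k)_j$ from $\mathbb R^p$ to $L_2(P)^p$. Its nuclear norm is
$$\|B\|_*=\operatorname{tr}M^{1/2},\qquad M_{kk'}=\sum_jP[B_{jk}B_{jk'}].$$

**Theorem 5.1**

*For every least favorable smooth submodel, there is $C<\infty$ such that, for all small $\delta>0$,*
$$2\|B\|_*-C\delta\le\liminf_{n\to\infty}\sqrt n\,\{p-R_n(\mathcal S_\delta)\}\le\limsup_{n\to\infty}\sqrt n\,\{p-R_n(\mathcal S_\delta)\}\le2\|B\|_*.$$
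*If $d=p$ and $M$ is nonsingular, the limit equals $2\|B\|_*$ for each small $\delta$.*

Hence $N_n/\sqrt n$ tends to $2\|B\|_*/p$ when we let $n\to\infty$ and then $\delta\to0$.

To compute $B$, write $m$ and $\partial_jm$ for $m_\theta$ and $\partial m_\theta/\partial\theta_j$ at $\theta_0$. Let $a_j$ be the $j$th column of $\Omega^{-1}G$, so that $s_j=-a_j'm$ at $P$. Let
$$\mathcal L=\{f\in L_2(P):Pf=0,\ P[mf]=0\}$$
be the nuisance tangent space, and let $\Pi$ be the orthogonal projection onto it.

**Lemma 5.1**

*The score space at $0$ of a least favorable smooth submodel is $\operatorname{span}(s_1,\dots,s_p)\oplus\mathcal N$, where $\mathcal N\subset\mathcal L$ has dimension $d-p$. If $\Pi_{\mathcal S}$ is the projection onto the orthogonal complement of $\mathcal N$ in $\mathcal L$, then*
$$B_{jk}=-\Pi_{\mathcal S}\big[a_j'\partial_km+v_j'(\nabla_\tau^2\log q_\tau)v_k\big]_{\tau=0}. \tag{5.1}$$
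*The oracle model (2.1) is least favorable and has*
$$B_{jk}=\Pi[a_k'\partial_jm-s_js_k]. \tag{5.2}$$

Theorem 5.1 and equation (5.2) give the value of knowing $\eta_0$.

**Example 5.1**

Let $m_\theta(x)=x-\theta$ with $X$ bounded, and let $\mu_3$ and $\mu_4$ be the skewness and kurtosis. Then $B=-(s^2-1-\mu_3s)$ and $\|B\|^2=\mu_4-\mu_3^2-1$. Unless $P$ is a two-point distribution, this is positive and
$$N_n(\mathcal S_\delta)\sim2(\mu_4-\mu_3^2-1)^{1/2}\sqrt n$$
for each small $\delta$. For a uniform distribution, the leading term is about $1.79\sqrt n$.

## 6 Other Submodels

The second term in (5.1) depends on the submodel, but it is symmetric in $j$ and $k$. Consequently,
$$B_{jk}-B_{kj}=\Pi_{\mathcal S}F_{jk},\qquad F_{jk}=\Pi[a_k'\partial_jm-a_j'\partial_km]. \tag{6.1}$$
The functions $F_{jk}$ depend only on $P$ and the moment restrictions. They are the commutators described in Section 3. Let $\mathcal F$ be their span, and for $d\ge p$ define
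$$\kappa_d=\min\Big\{\|A\|_*:\ A_{jk}\in\mathcal F,\ \ \dim\operatorname{span}_{j,k}\{A_{jk}-A_{kj}-F_{jk}\}\le d-p\Big\}.$$
The minimum exists because the constraint set is a nonempty closed subset of a finite-dimensional space.

**Theorem 6.1**

*Every least favorable smooth submodel of dimension $d$ satisfies $\|B\|_*\ge\kappa_d$, and equality holds for one of dimension at most $d$. Moreover, $\kappa_d=0$ if and only if $d\ge p+\dim\mathcal F$. In particular, $\kappa_1=0$ when $p=1$. When $p=2$, we have $\kappa_2=\|F_{12}\|$.*

For $p=2$, every two-dimensional least favorable smooth submodel is thus worth at least $\|F_{12}\|\sqrt n$ observations, in the limit of Theorem 5.1.

**Example 6.1**

Consider $Y=Z'\theta_0+U$ with bounded variables, $\mathbb E[U\mid Z]=0$, and $m_\theta=Z(Y-Z'\theta)$. Choose the regressors so that $\mathbb E[ZZ']$ is the identity and $\mathbb E[U^2ZZ']=\operatorname{diag}(\omega_1,\dots,\omega_p)$. After rescaling $\theta_j$ by $\omega_j^{-1/2}$, we have $a_k'\partial_jm=(\omega_j/\omega_k)^{1/2}Z_jZ_k$. Hence
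$$F_{jk}=\frac{\omega_j-\omega_k}{\sqrt{\omega_j\omega_k}}\,Z_jZ_k.$$
The commutators vanish under homoskedasticity. If the $\omega_j$ are distinct and the products $Z_jZ_k$, $j<k$, are linearly independent, then $\kappa_d>0$ for all $d<p(p+1)/2$.

**Example 6.2**

Let $Y=W'\theta_0+U$ and $W=\mu Z+\xi$ in $\mathbb R^2$, with $\mu>0$, bounded variables, and $m_\theta=Z(Y-W'\theta)$. Suppose that $(U,\xi)$ has mean zero and is independent of $Z$, that $\mathbb E[U^2]=1$, and that $\mathbb E[ZZ']$ and $\mathbb E[\xi\xi']$ are the identity. With $\varrho=\mathbb E[U\xi]$ and $\tilde\xi=\xi-\varrho U$,
$$F_{12}=(Z_2\tilde\xi_1-Z_1\tilde\xi_2)/\mu,\qquad \kappa_2=(2-|\varrho|^2)^{1/2}/\mu>0.$$
The smallest fraction of the sample that the oracle saves is, to leading order, $\{(2-|\varrho|^2)/(n\mu^2)\}^{1/2}$. It is governed by the concentration parameter $n\mu^2$.

When $B=0$, the value is determined by higher derivatives.

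**Theorem 6.2**

*Suppose that a smooth submodel has finite order of contact $\nu$. For each small $\delta>0$, there are $0<c\le C<\infty$ such that, for all large $n$,*
$$c\,n^{-\nu/(\nu+1)}\le p-R_n(\mathcal S_\delta)\le C\,n^{-\nu/(\nu+1)}.$$
*For $\nu\ge1$, the value $N_n(\mathcal S_\delta)$ is therefore of exact order $n^{1/(\nu+1)}$.*

The moment restrictions can limit the order of contact in every dimension. Consider estimating a mean together with a smoothed share of the population below the mean:
$$m_\theta(x)=\big(x-\theta_1,\ \Phi(\theta_1-x)-\theta_2\big)', \tag{6.2}$$
where $\Phi$ is the standard normal distribution function.

**Proposition 6.1**

*In model (6.2), let $\mathcal X$ be a bounded interval and let $P$ have infinite support. For each $d\ge2$, every smooth submodel of dimension $d$ has $\nu\le d-1$, and one has $\nu=d-1$. Hence every such submodel is worth at least a constant times $n^{1/d}$ observations, and this order is attained.*

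## 7 Conclusion

The BEL and its parametric oracle agree to first order, but the oracle is ahead by a multiple of $\sqrt n$ observations whenever the array (5.2) is nonzero. No feasible estimator closes this gap, because the BEL posterior mean is already minimax up to a bounded number of observations. For a vector parameter with nonzero commutators, no other smooth submodel of the same dimension closes it either.

These results concern information-weighted quadratic loss and smooth, bounded moment functions. They do not cover quantile restrictions or weak identification. We have not determined the constant in the $1/n$ term of Theorem 4.1, or the constants in Theorem 6.2 for $\nu\ge2$.

## A Appendix

The letters $c$ and $C$ stand for positive constants whose values may change between occurrences. We use the following exponentially tilted family, as in Kitamura and Otsu (2011). For $(\theta,W)$ near $(\theta_0,0)$ in $\mathbb R^p\times\mathbb B$, let
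$$\frac{dQ_{\theta,W}}{dP}\propto\exp(W+\lambda'm_\theta),\qquad P[m_\theta\exp(W+\lambda'm_\theta)]=0. \tag{A.1}$$
The implicit function theorem gives a smooth solution $\lambda=\lambda(\theta,W)$ with $\lambda(\theta_0,0)=0$ and with bounded first derivative near that point. By construction, $\theta(Q_{\theta,W})=\theta$.

**Lemma A.1**

*Let $z$ be a bounded measurable map into a separable Hilbert space $\mathbb H$. Put $\bar z=\mathbb P_nz$ and $h=\bar z-Qz$. Let $f,g:\mathbb H\to\mathbb R$ be bounded with three bounded derivatives, and put $\Delta f=f(\bar z)-f(Qz)$ and $\dot f(x)=f'(Qz)(z(x)-Qz)$. Uniformly in $Q$,*
$$\mathbb E|h|^k=O(n^{-k/2})\ \text{ for each }k,\qquad \mathbb E\Delta f=O(n^{-1}),\qquad n\mathbb E[\Delta f\Delta g]=Q[\dot f\dot g]+O(n^{-1}).$$

**Proof** The first claim follows from Hoeffding's inequality in Hilbert space (Pinelis 1994). Expand $\Delta f$ and $\Delta g$ to second order in $h$. The linear terms have mean zero, and their product has mean $Q[\dot f\dot g]/n$. By independence, a bounded trilinear form in $h$ has mean $O(n^{-2})$. The remaining terms of the product are $O(|h|^4)$. □

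In our applications, $z(x)$ is a smooth function on a Euclidean ball and $\mathbb H$ is a Sobolev space on that ball. We take its order large enough that the implicit functions below have all the derivatives we use. A map defined near $Pz$ is extended to $\mathbb H$ by multiplying it by a smooth cutoff in $|y-Pz|^2$.

The next lemma is a form of the inequality of Gill and Levit (1995).

**Lemma A.2**

*Let $Q_\tau\in\mathcal M_{\delta_0}$ be indexed by an open subset of a Euclidean space, with $\log q_\tau\in\mathbb B$ smooth. Let $Y=(Y_1,\dots,Y_p)'$ be smooth vector fields, and let $w$ be smooth and compactly supported with $\int w^2=1$. For every estimator $T$,*
$$\int R_n(T,Q_\tau)w^2\ge p-\int\|s-I^{-1/2}Y\log q\|_{Q_\tau}^2w^2-\frac1n\int\big|I^{-1/2}(2Yw+w\operatorname{div}Y)\big|^2.$$

**Proof** We may assume that the left side is finite. Let $L=\prod_iq_\tau(X_i)$ and $S_j=\operatorname{div}(Lw^2Y_j)/(Lw^2)$. Take expectations under the joint law of $\tau\sim w^2$ and the sample. Integration by parts and (2.2) give
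$$\mathbb E[(T-\theta)'S]=\int\sum_jY_j\theta_j\,w^2=\int Q_\tau[s'I^{-1/2}Y\log q]\,w^2.$$
Because scores have mean zero,
$$\mathbb E[S'I^{-1}S]=n\int\|I^{-1/2}Y\log q\|^2_{Q_\tau}w^2+\int|I^{-1/2}(2Yw+w\operatorname{div}Y)|^2.$$
Now use $n(T-\theta)'I(T-\theta)\ge2(T-\theta)'S-S'I^{-1}S/n$ and $\|s\|_{Q_\tau}^2=p$. □

**Proof of Theorem 4.1** *Lower bound.* Multiply $m_\theta$ by a smooth cutoff in $\theta$ that equals one near $\theta_0$, and expand the product in a Fourier series on a cube. Near $\theta_0$, this gives
$$m_\theta=\sum_{k\ge1}\varphi_k(\theta)g_k,\qquad g_k\in\mathbb B^l,$$
with real trigonometric functions $\varphi_k$ ordered by frequency. We have $|\nabla\varphi_k|\le Ck$. By Assumption 2.1 (ii), $\|g_k\|_\infty$ decays faster than any power of $k$.

Fix $K$. In (A.1), take $W=\sum_{k\le K}\xi_k'g_k$, with parameter $\tau=(\theta,\xi_1,\dots,\xi_K)$ restricted by $|\theta_j-\theta_{0j}|<\epsilon$ and $|\xi_{ki}|<\epsilon k^3$. Then $\|W\|_\infty\le C\epsilon$, so the family lies in $\mathcal M_\delta$ for $\epsilon=c\delta$, with $c$ independent of $K$. Define
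$$Y_j=\frac\partial{\partial\theta_j}-\sum_{k\le K}\partial_j\varphi_k(\theta)\,\lambda'\nabla_{\xi_k}.$$
Differentiation shows that
$$Y_j\log q=\text{constant}+(Y_j\lambda)'m_\theta+\sum_{k>K}\partial_j\varphi_k(\theta)\lambda'g_k.$$
The last term tends to zero uniformly as $K\to\infty$. Since $Y_j\theta$ is the $j$th unit vector, (2.2) shows that the $L_2(Q_\tau)$ projection of $Y_j\log q$ onto $\operatorname{span}(1,m_\theta)$ is $(I^{1/2}s)_j$. Hence the first integral on the right side of Lemma A.2 tends to zero.

Let $w$ be a product of rescaled copies of one bump function, with width $\epsilon$ for $\theta_j$ and $\epsilon k^3$ for $\xi_{ki}$. Uniformly in $K$,
$$|\operatorname{div}Y_j|\le C\sum_kk\|g_k\|_\infty\le C,\qquad \Big(\int(Y_jw)^2\Big)^{1/2}\le\frac C\epsilon\Big(1+\sum_kk^{-2}\Big).$$
Apply Lemma A.2 and let $K\to\infty$.

*Risk of the BEL.* Let $z(x)$ be the function $(\theta,\lambda)\mapsto\log(1+\lambda'm_\theta(x))$ on a small ball around $(\theta_0,0)$. The Hessian of $Pz$ in $\lambda$ at that point is $-\Omega$. Thus, for $y$ near $Pz$ and $\theta$ in a ball $U$ around $\theta_0$, the function $y(\theta,\cdot)$ has a unique stationary point near zero. Call its value there $\Lambda(\theta,y)$. Concavity gives $\Lambda(\theta,\bar z)=\Lambda_n(\theta)$ when $\bar z$ is near $Pz$.

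The Hessian of $\Lambda(\cdot,Pz)$ at $\theta_0$ is $I_P$. After shrinking $U$ and then the neighborhood of $Pz$, the functions $\Lambda(\cdot,y)$ are uniformly strongly convex on $U$. Their minimizers $\vartheta(y)$ are smooth in $y$ and stay away from the boundary of $U$. For $Q\in\mathcal M_{\delta_0}$, we have $\vartheta(Qz)=\theta(Q)$. Differentiating the two first-order conditions at $(\theta(Q),0)$ gives
$$m_{\theta(Q)}+G_Q\dot\vartheta-\Omega_Q\dot\lambda=0,\qquad G_Q'\dot\lambda=0,$$
so $\dot\vartheta=I_Q^{-1/2}s_Q$.

Taking $\lambda$ to be a small multiple of $\mathbb P_nm_\theta$ and using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ yields $\Lambda_n(\theta)\ge c|\mathbb P_nm_\theta|^2$. By Assumption 2.1 (i), $|Qm_\theta|$ is bounded away from zero off $U$ when $\delta_0$ is small. A finite net of $\Theta$ and Hoeffding's inequality then give $\Lambda_n\ge c_0>0$ off $U$, except on an event of exponentially small probability. Shrink the neighborhood of $Pz$ so that $\Lambda(\vartheta(y),y)\le c_0/2$ on it, and reduce $\delta_0$ so that every $Qz$ lies well inside it. Except on an event of probability $O(n^{-4})$, uniformly in $Q$, the point $\bar z$ lies in this neighborhood and the posterior mass off $U$ is exponentially small.

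On $U$, substitute $\theta=\vartheta(\bar z)+t/\sqrt n$. Up to a factor free of $t$, the posterior density is
$$e^{-t'Ht/2}\Big\{1+n^{-1/2}\Big(t'\nabla\log\pi-\tfrac16\nabla^3\Lambda[t,t,t]\Big)\Big\}+O\big(n^{-1}(1+|t|^6)e^{-c|t|^2}\big),$$
where $H=\nabla^2\Lambda$ and all derivatives are evaluated at $(\vartheta(\bar z),\bar z)$. Integration gives $\bar\theta_n=\vartheta(\bar z)+\beta(\bar z)/n+O(n^{-3/2})$ for a smooth map $\beta$. Since $\Theta$ is bounded,
$$\bar\theta_n-\theta(Q)=\Delta\vartheta+\beta(Qz)/n+e_n,\qquad \mathbb E|e_n|^2=O(n^{-3}).$$
Lemma A.1 now gives $R_n(\bar\theta_n,Q)=\|s_Q\|_Q^2+O(1/n)=p+O(1/n)$. □

For a smooth submodel, let $z(x)$ be the function $\tau\mapsto\log q_\tau(x)$. Let $\mathsf t(y)$ be the stationary point of $y$ near zero, extended by a cutoff so that its values lie in a small ball $\mathcal U$. Then $\hat\tau=\mathsf t(\bar z)$ is a localized maximum likelihood estimator. For small $\tau$, we have $\mathsf t(Q_\tau z)=\tau$ and $\dot{\mathsf t}=J_\tau^{-1}u_\tau$. For $b:\mathcal U\to\mathbb R^p$, put $\operatorname{Div}b=\sum_kD_kb_k$.

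**Lemma A.3**

*Suppose that $b=b_n$ is twice continuously differentiable, with $|b|+|\nabla b|\le Cn^{-1/2}$ and $|\nabla^2b|\le C$ on $\mathcal U$. Let $L_n$ be the Lipschitz constant of $\operatorname{Div}b$, and let $T=\theta(\hat\tau)-I_{\hat\tau}^{-1/2}b(\hat\tau)$. Uniformly over small $\tau$,*
$$R_n(T,Q_\tau)=p-V(\tau)-2\operatorname{Div}b(\tau)+n|b(\tau)|^2+O\big(|b(\tau)|+L_nn^{-1/2}+n^{-1}\big).$$

**Proof** Put $Z=I_\tau^{1/2}(\theta(\hat\tau)-\theta(\tau))$ and $\tilde b=I_\tau^{1/2}I_{\hat\tau}^{-1/2}b(\hat\tau)$. The risk is $n\mathbb E|Z-\tilde b|^2$. By (2.2), $Z=\mathbb P_n\bar s+O(|h|^2)$. Lemma A.1 gives
$$n\mathbb E|Z|^2=\|\bar s\|_{Q_\tau}^2+O(1/n)=p-V+O(1/n).$$
We also have $\tilde b=b(\tau)+O(n^{-1/2}|h|)$ and $\tilde b=b(\hat\tau)+O(|h||b(\hat\tau)|)$. Therefore, with errors $O(|b(\tau)|+1/n)$,
$$n\mathbb E|\tilde b|^2\approx n|b(\tau)|^2,\qquad n\mathbb E[Z'\tilde b]\approx n\mathbb E[\bar s(X_1)'b(\hat\tau)].$$

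Let $\bar z^-=\bar z-(z(X_1)-Q_\tau z)/n$, which is independent of $X_1$, and let $\hat\tau^-=\mathsf t(\bar z^-)$. Expanding $b\circ\mathsf t$ around $\bar z^-$ gives
$$n\mathbb E[\bar s(X_1)'b(\hat\tau)]=\sum_k\mathbb E\big[\nabla b_k(\hat\tau^-)'\,\mathsf t'(\bar z^-)\,Q_\tau[\bar s_kz]\big]+O(1/n).$$
Since $\mathsf t'(Q_\tau z)Q_\tau[\bar s_kz]=J_\tau^{-1}Q_\tau[u_\tau\bar s_k]=v_k(\tau)$, we have
$$\mathsf t'(\bar z^-)Q_\tau[\bar s_kz]=v_k(\hat\tau^-)+O(|h|+1/n).$$
The sum is thus $\mathbb E\operatorname{Div}b(\hat\tau^-)+O(1/n)$, which equals $\operatorname{Div}b(\tau)+O(L_nn^{-1/2}+1/n)$. □

**Proof of Theorem 5.1** *Construction of an estimator.* Write the polar decomposition $B=AM^{1/2}$, where $A$ has operator norm at most one and $A^*B=M^{1/2}$. Define $b^0(\tau)=A^*(r_\tau\sqrt{q_\tau})\in\mathbb R^p$. Then
$$|b^0|^2\le V,\qquad |b^0|\le C|\tau|,\qquad \operatorname{Div}b^0=\operatorname{tr}A^*B+O(|\tau|)=\|B\|_*+O(|\tau|).$$
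For $0\le\epsilon<1$, Lemma A.3 with $b=(1-\epsilon)n^{-1/2}b^0$ gives
$$R_n(T,Q_\tau)\le p-\epsilon V(\tau)-2(1-\epsilon)\|B\|_*n^{-1/2}+C|\tau|n^{-1/2}+C/n.$$
Taking $\epsilon=0$ proves the bound on the lower limit. If $d=p$ and $M$ is nonsingular, then $V\ge c|\tau|^2$ near zero. In that case, $-\epsilon V+C|\tau|n^{-1/2}\le C/(\epsilon n)$. Letting $n\to\infty$ and then $\epsilon\to0$ removes the term $C\delta$.

*Lower bound on the risk.* The vectors $v_j(0)$ are linearly independent because $\bar s=s$ at zero. Choose linear coordinates $\tau=(t,\zeta)\in\mathbb R^p\times\mathbb R^{d-p}$ in which $D_j=\partial/\partial t_j$ at zero. Let $f$ and $g$ be smooth and compactly supported, with $\int f^2=\int g^2=1$. Take $w$ proportional to $f(n^{1/4}t)g(n^{3/8}\zeta)$, omitting $g$ if $d=p$.

On the support of $w$, we have $V=t'Mt+O(n^{-5/8})$. Also, $D_jw-\partial w/\partial t_j$ has $L_2$ norm $O(n^{1/8})$. Lemma A.2 with $Y=I^{1/2}D$ yields
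$$\limsup_{n\to\infty}\sqrt n\,\{p-R_n(\mathcal S_\delta)\}\le\int\big(4|\nabla f|^2+t'Mt\,f^2\big)\,dt.$$
If $f^2$ is the $N(0,\Sigma)$ density, the right side is $\operatorname{tr}\Sigma^{-1}+\operatorname{tr}M\Sigma$. Approximate this $f$ by compactly supported functions, take $\Sigma=(M+\epsilon\,\mathrm{Id})^{-1/2}$, and let $\epsilon\to0$. The bound tends to $2\operatorname{tr}M^{1/2}$. □

**Proof of Lemma 5.1** Let $u=Y\log q$ be any score at zero. By (2.2) and $P[ms']=-G$, the function $u-s'Y\theta$ belongs to $\mathcal L$. This gives the decomposition of the score space.

For all $\tau$, the residual $r_j$ is orthogonal to $1$ and $u_\tau$ in $L_2(Q_\tau)$. Equation (2.2) also gives
$$Q_\tau[m_{\theta(\tau)}r_j]=-G_\tau I_\tau^{-1/2}Q_\tau[s\,r_j]=-G_\tau I_\tau^{-1/2}Q_\tau[r\,r_j]=O(|\tau|^2).$$
Differentiating these relations at zero, where $r=0$, shows that $B_{jk}=\Pi_{\mathcal S}B_{jk}$. At zero, $D_k\theta$ is the $k$th unit vector, so $D_ks_j=-a_j'\partial_km$ modulo $\operatorname{span}(m)$. Moreover, $D_k\bar s_j=v_j'(\nabla^2\log q)v_k$ modulo scores. This proves (5.1).

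In (2.1), $\partial_j\lambda(\theta_0)=a_j$. The scores at zero are therefore $s_1,\dots,s_p$, and
$$\partial_j\partial_k\log q=s_js_k-a_j'\partial_km-a_k'\partial_jm\quad\text{modulo }\operatorname{span}(m).$$
Substitution in (5.1) gives (5.2). □

**Proof of Theorem 6.1** By (6.1), all the functions $B_{jk}-B_{kj}-F_{jk}$ lie in $\mathcal N$. Projecting the entries of $B$ onto $\mathcal F$ produces an array that is feasible for $\kappa_d$, and does not increase the nuclear norm. Thus, $\|B\|_*\ge\kappa_d$.

Conversely, let $A$ attain $\kappa_d$. Let $\mathcal N\subset\mathcal F$ be the span of the functions $A_{jk}-A_{kj}-F_{jk}$, with a bounded orthonormal basis $f_i$. Define $\Pi_{\mathcal S}$ from this $\mathcal N$. The array $S_{jk}=\Pi_{\mathcal S}[a_k'\partial_jm-A_{jk}]$ is symmetric and has bounded entries. In (A.1), take
$$\theta=\theta_0+t,\qquad W=\tfrac12\sum_{j,k}S_{jk}t_jt_k+\sum_i\zeta_if_i.$$
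At zero, $\partial\lambda/\partial t_j=-a_j$ and the scores are $s_j$ and $f_i$. This is a least favorable smooth submodel of dimension at most $d$. Modulo $\operatorname{span}(1,m)$,
$$\frac{\partial^2\log q}{\partial t_j\partial t_k}=S_{jk}-a_j'\partial_km-a_k'\partial_jm.$$
By (5.1), $B_{jk}=\Pi_{\mathcal S}A_{jk}$. Hence $\|B\|_*\le\kappa_d$, and the first part gives equality.

The array $A=0$ is feasible exactly when $\dim\mathcal F\le d-p$. Finally, let $p=d=2$ and $F_{12}\ne0$. The array $F/\|F_{12}\|$ is an isometry. Every feasible $A$ therefore satisfies
$$\|A\|_*\ge\operatorname{tr}(F^*A)/\|F_{12}\|=\|F_{12}\|,$$
with equality at $A=F/2$. □

**Proof of Theorem 6.2** If $\nu=0$, then $V(0)>0$, and Lemma A.3 with $b=0$ proves the result. Let $\nu\ge1$ and $\rho=n^{-1/(2\nu+2)}$. For a word $\omega=i_1\cdots i_k$, write $D_\omega=D_{i_1}\cdots D_{i_k}$.

*Construction of an estimator.* Choose $j$ and a word $i_1\cdots i_\nu$ such that $g_0=D_{i_1\cdots i_\nu}r_j|_{\tau=0}\ne0$. Put
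$$f(\tau)=P[g_0r_{j,\tau}\sqrt{q_\tau}]/\|g_0\|.$$
Then $f^2\le V$. Shorter words annihilate $r_j$ at zero, so $D_{i_1\cdots i_\nu}f(0)=\|g_0\|>0$.

Let $S_i^t$ denote composition with the time-$t$ flow of $D_i$. Uniformly near zero,
$$(S_{i_1}^\rho-1)\cdots(S_{i_\nu}^\rho-1)f=\rho^\nu\{D_{i_1\cdots i_\nu}f+O(\rho)\}.$$
The left side is a signed sum of $2^\nu$ terms $S_\omega f$, where $\omega$ runs over the subwords and $S_\omega$ is the corresponding product of operators. For small $\delta$ and large $n$, at each $|\tau|\le\delta$ at least one term satisfies $|S_\omega f|\ge c\rho^\nu$. Define $g=\chi(f/(c\rho^\nu))$ with $\chi(a)=2a^2/(1+a^2)$. On $|\tau|\le\delta$,
$$\sum_\omega S_\omega g\ge1,\qquad g\le CV\rho^{-2\nu}.$$

Telescope each $S_\omega g-g$ using $S_i^\rho-1=D_i\int_0^\rho S_i^t\,dt$. This represents $\sum_\omega(S_\omega g-g)$ as $\operatorname{Div}b^0$, where each component of $b^0$ is a finite sum of integrals over $[0,\rho]$ of $g$ composed with flows. Consequently,
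$$|\nabla^kb^0|\le C\rho^{1-k\nu}\quad(k=0,1,2),\qquad |\nabla\operatorname{Div}b^0|\le C\rho^{-\nu}.$$
Moreover, $\operatorname{Div}b^0\ge1-CV\rho^{-2\nu}$ on $|\tau|\le\delta$.

Since $\rho^{\nu+1}=n^{-1/2}$, Lemma A.3 applies to $b=\epsilon\rho^{2\nu}b^0$. It gives
$$R_n(T,Q_\tau)\le p-(1-C\epsilon)V-(2\epsilon-C\epsilon^2)\rho^{2\nu}+O(\rho^{2\nu+1}).$$
For small fixed $\epsilon$ and large $n$, this is at most $p-\epsilon\rho^{2\nu}$.

*Lower bound on the risk.* Let $\mathbb G$ be the free nilpotent group of step $\nu$ on $p$ generators. Its elements are the arrays $y=(y_\omega)_{|\omega|\le\nu}$ of iterated integrals
$$y_{i_1\cdots i_k}=\int_{t_1<\dots<t_k}d\gamma_{i_1}(t_1)\cdots d\gamma_{i_k}(t_k),\qquad y_\emptyset=1,$$
of Lipschitz paths $\gamma$ in $\mathbb R^p$. We use the following standard facts (see Friz and Victoir 2010, Chapter 7).

- In exponential coordinates, $\mathbb G$ is a Euclidean space and the $y_\omega$ are polynomials.
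- The generating left-invariant fields $\tilde D_j$ have zero divergence and satisfy $\tilde D_jy_{\omega i}=1\{i=j\}y_\omega$.
- The dilations $y_\omega\mapsto\rho^{|\omega|}y_\omega$ are linear in these coordinates, and $\tilde D_j$ is homogeneous of degree $-1$.
- The elements of a compact set are generated by paths of bounded length.

Let $w$ be a fixed bump function on $\mathbb G$, dilated by $\rho$ and normalized. Then $\int(\tilde D_jw)^2=O(\rho^{-2})$. Each $y$ in its support is generated by a path $\gamma$ of length $O(\rho)$. Let $\tau^*$ be the endpoint of the solution to $d\tau=\sum_jv_j(\tau)d\gamma_j$ that starts at zero. Repeated integration gives, for every smooth map $f$ and every $k\le\nu$,
$$f(\tau^*)=\sum_{|\omega|\le k}y_\omega D_\omega f(0)+O(\rho^{k+1}).$$
Define $\Psi(y)=\sum_{1\le|\omega|\le\nu}y_\omega(D_\omega\mathrm{id})(0)$, where $\mathrm{id}(\tau)=\tau$. Applying the expansion to $\mathrm{id}$, $v_j$, and $r$ yields
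$$\Psi(y)=\tau^*+O(\rho^{\nu+1}),\qquad \tilde D_j\Psi(y)=v_j(\tau^*)+O(\rho^\nu),\qquad \|r_{\tau^*}\|=O(\rho^\nu).$$
The family $y\mapsto Q_{\Psi(y)}$ therefore satisfies $\|s_j-\tilde D_j\log q_{\Psi(y)}\|=O(\rho^\nu)$ on the support of $w$, and it lies in $\mathcal S_\delta$ there for large $n$. Lemma A.2 with $Y=I^{1/2}\tilde D$ gives
$$R_n(\mathcal S_\delta)\ge p-C\rho^{2\nu}-C/(n\rho^2)\ge p-Cn^{-\nu/(\nu+1)}.\qquad\square$$

**Proof of Proposition 6.1** The order of contact is unaffected by the linear normalization of $\theta$, so we use the coordinates of (6.2). Let $\psi_k(x,\theta_1)=\Phi^{(k)}(\theta_1-x)$. The functions $1,x,\psi_0,\psi_1,\dots$ are linearly independent in $L_2(P)$. Indeed, a linear relation on the support extends to $\mathbb R$ by analyticity. The limits $x\to\pm\infty$ then eliminate $1$, $x$, and $\psi_0$, and the remaining terms are Hermite polynomials times a normal density.

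Suppose that the order of contact is at least a finite $\nu\ge1$. Let $\mathcal I_k$ be the class of smooth $L_2(P)$-valued maps of $\tau$ that are annihilated at zero by all words of length less than $k$. By the product rule, this class is stable under multiplication by smooth $\mathbb B$-valued maps. Also, $D_j\mathcal I_k\subset\mathcal I_{k-1}$ and $r_j\in\mathcal I_\nu$.

Since $l=p$, the moment functions are smooth linear combinations of $s_1$ and $s_2$. Hence there are smooth linear combinations $Y$ and $Z_0$ of $D_1$ and $D_2$ such that
$$Y\log q\in\frac{x-\theta_1}{\operatorname{Var}_{Q_\tau}(X)}+\mathcal I_\nu,\qquad Z_0\log q\in\psi_0-\theta_2+\mathcal I_\nu.$$
Equation (2.2) gives $Y\theta_1\in1+\mathcal I_\nu$. Define $Z_{k+1}=YZ_k-Z_kY$. Each $Z_k$ is a vector field and is a combination of words of length at most $k+1$ with smooth coefficients. Induction therefore gives
$$Z_k\log q\in\psi_k+\alpha_k(\tau)+\beta_k(\tau)x+\mathcal I_{\nu-k},\qquad k\le\nu-1,$$
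for smooth scalar functions $\alpha_k$ and $\beta_k$. At zero, the scores thus span $x,\psi_0,\dots,\psi_{\nu-1}$ modulo constants. It follows that $d\ge\nu+1$.

Conversely, consider the exponential family through $P$ with the $d$ sufficient statistics $x$ and $\psi_k(x,\theta_{01})$, $k=0,\dots,d-2$. It lies in $\mathcal Q$ for small $\tau$ because the model is just identified. Taylor expansion of $\psi_0(x,\theta_1)$ in $\theta_1$ shows that $\|r_\tau\|=O(|\tau|^{d-1})$. Its order of contact is at least $d-1$, and hence equals $d-1$. Theorem 6.2 gives the remaining claims. □
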